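\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pdd}{\mathcal{P}_{\rm dd}}
\newcommand{\Pns}{\mathcal{P}_{\rm ns}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A short convergence proof of a descent method for nonsmooth
multiobjective optimization on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof is given of the theorem of Tang, He, Jian and Chao
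that their descent method for locally Lipschitz multiobjective problems on
Riemannian manifolds reaches an $(\varepsilon,\delta)$-critical point in finitely
many iterations. As in the analysis of maximum margin classifiers, each trial
direction $g$ is replaced by its inversion $g/\|g\|^2$. Two substitutions in the
projection inequality then show that $1/\|g\|^2$ grows by a fixed amount whenever
a trial direction is rejected. No contraction estimate, auxiliary parameter or
convergent subsequence is needed, and a better bound on the number of inner
iterations is obtained. As in the original analysis, the bisection that supplies
new subgradients is understood to return a result. An example shows that the
theorem is false without such a convention. If an infinite bisection is allowed
to return a subgradient at its limit point, the proof applies with no proviso.
\end{abstract}

\noindent\textbf{Keywords:} Multiobjective optimization; Riemannian manifolds;
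$\varepsilon$-subgradient; Finite termination

\noindent\textbf{AMS classification:} 65K05; 90C30

\section{Introduction}

A multiobjective optimization problem asks for a good compromise between several
functions which, as a rule, have no common minimizer. Descent methods look for
such a compromise by decreasing all the functions in every iteration. For smooth
problems, see \cite{FS} in Euclidean space and \cite{BFO} on Riemannian
manifolds.

For locally Lipschitz problems in Euclidean space, Gebken and Peitz \cite{GP}
built a descent method on the $\varepsilon$-subdifferential of Goldstein
\cite{Goldstein} and the approximation scheme of \cite{MY}. Its trial direction is
the shortest vector in the negative convex hull of finitely many
$\varepsilon$-subgradients. When this direction gives too little decrease, further
subgradients are found by bisection and added; we call this a \emph{null step}.
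Tang, He, Jian and Chao \cite{THJC} carried the method over to Riemannian
manifolds. Their main result \cite[Thm.~4.4]{THJC} states that, if one objective
function is bounded below, the method stops after finitely many iterations at an
$(\varepsilon,\delta)$-critical point.

The substance of this theorem is that null steps cannot go on forever. In
\cite[Lem.~4.2]{THJC} and \cite[Thm.~3.10]{GP}, this is shown by a contraction
estimate. The new direction is compared with a variable point of a segment, the
resulting quadratic is bounded term by term, the parameter is optimized and
checked to be admissible, and a geometric rate is deduced. For a single
objective, Kong and Lewis \cite[Lem.~4.2, Thm.~4.3]{KL}, following \cite{Zhang},
prove the same kind of estimate and afterwards convert it into a recursion for
$1/\|g\|^2$. A different and brief argument is classical in convex bundle methods
\cite[Ch.~IX]{HUL}: the collected subgradients stay apart from one another, which
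contradicts the Bolzano--Weierstrass theorem. It uses all the earlier subgradients
and the finite dimension of the space, and it does not give the dimension-free
count that the contraction estimate provides.

Our purpose is to prove the theorem of \cite{THJC} with neither of these
devices. After the change of variable $w=g/\|g\|^2$, a null step is described by
the single line
\[
  \frac{(1-c)^2}{\|\xi\|^2}\le\|w^+-w\|^2\le\|w^+\|^2-\|w\|^2 ,
\]
where $\xi$ is a new subgradient, $w^+$ comes from the next direction, and $c$ is
the Armijo parameter. Each of the two inequalities follows from one substitution
in the projection inequality. Since $\|w\|<1/\delta$ as long as the method
continues, the number of null steps is bounded. The idea behind this line is
borrowed from machine learning: it is the mechanism of the mistake bound of Li and
Long \cite{LL} for online maximum margin classification. Our contribution is the
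observation that it applies to null steps, where it replaces the whole contraction
argument and improves the resulting bound. We are not aware of an earlier use of it
for this method.

The remaining sections are arranged in the following way. Section~\ref{sec2} fixes
the notation and bounds the $\varepsilon$-subgradients. Section~\ref{sec3} restates
the method, and Section~\ref{sec4} proves the theorem. The whole proof consists of
Lemma~\ref{le:bound}, Lemma~\ref{le:key} and Theorem~\ref{th:main}.
Section~\ref{sec5} examines the convention on the bisection under which the theorem
is stated, and Section~\ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

For a nonempty compact convex set $V$ in a Euclidean space, let $d(V)$ be the
shortest vector of $-V$. We will use the projection inequality
\begin{equation}\label{eq:proj}
  \ip{v}{d(V)}\le-\|d(V)\|^2\qquad\text{for all } v\in V,
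\end{equation}
which is the first-order condition for minimizing $\|\cdot\|^2$ over $V$.

Let $\M$ be a finite-dimensional complete Riemannian manifold. The problem under
study is
\begin{equation}\label{eq:prob}
  \min_{x\in\M}\ \bigl(f_1(x),\dots,f_m(x)\bigr),
\end{equation}
where each $f_i:\M\to\mathbb{R}$ is locally Lipschitz for the Riemannian distance.

The geometric tools are those of \cite{THJC,HHY}. A \emph{retraction} is a smooth
map $R:T\M\to\M$ whose restrictions $R_x$ to $T_x\M$ satisfy $R_x(0_x)=x$ and
${\rm D}R_x(0_x)={\rm id}$. Its injectivity radius $\iota(\M)$, assumed positive, is
the supremum of the $r$ such that every $R_x$ is injective on $\{\|\eta\|<r\}$. The
\emph{vector transport} is a smooth family of linear isometries
$\T_\eta:T_x\M\to T_{R_x(\eta)}\M$, $\eta\in T_x\M$, with $\T_{0_x}={\rm id}$. It
obeys the locking condition
\begin{equation}\label{eq:lock}
  \T_\eta(\eta)=\beta_\eta\,{\rm D}R_x(\eta)[\eta],\qquad
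  \beta_\eta=\frac{\|\eta\|}{\|{\rm D}R_x(\eta)[\eta]\|},\qquad \beta_{0_x}=1 .
\end{equation}
We abbreviate $A_\eta:=\beta_\eta^{-1}\T_\eta^{-1}:T_{R_x(\eta)}\M\to T_x\M$.

For a locally Lipschitz $f:\M\to\mathbb{R}$, the generalized directional derivative
and the subdifferential at $y$ are Clarke's, taken for the pullback $f\circ R_y$ at
$0_y$:
\begin{gather*}
  f^\circ(y;u)=\limsup_{z\to0_y,\ t\downarrow0}
  \frac{f(R_y(z+tu))-f(R_y(z))}{t},\\
  \partial f(y)=\{\zeta\in T_y\M:\ \ip{\zeta}{u}\le f^\circ(y;u)
  \text{ for all } u\in T_y\M\}.
\end{gather*}
By \cite[Prop.~2.1.2]{Clarke}, the set $\partial f(y)$ is nonempty, compact and
convex, and
\begin{equation}\label{eq:max}
  f^\circ(y;u)=\max_{\zeta\in\partial f(y)}\ip{\zeta}{u}.
\end{equation}

\begin{definition}\label{def:eps}
For $x\in\M$ and $0<\varepsilon<\frac12\iota(\M)$, put
\[
  \partial_\varepsilon f_i(x)={\rm cl}\,\conv
  \{A_\eta\zeta:\ \|\eta\|\le\varepsilon,\ \zeta\in\partial f_i(R_x(\eta))\},
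  \qquad
  G_\varepsilon(x)=\conv\bigcup_{i=1}^m\partial_\varepsilon f_i(x).
\]
\end{definition}

These are the sets of \cite[Defs.~2.8, 3.4]{THJC}, indexed by $\eta$ in place of
$R_x(\eta)$. Their boundedness is known and is taken in \cite{THJC} from the
literature. We include a proof for completeness.

\begin{lemma}\label{le:bound}
For each $x\in\M$ there is $C(x)>0$ such that $\|\xi\|\le C(x)$ for all
$\xi\in G_\varepsilon(x)$.
\end{lemma}

\begin{proof}
The set $\{R_x(\eta):\|\eta\|\le\varepsilon\}$ is compact, so one number $L>0$ is a
Lipschitz constant of all the $f_i$ near each of its points $y$. Since
$\|{\rm D}R_y\|\le2$ on a ball about $0_y$, the pullback $f_i\circ R_y$ is
$2L$-Lipschitz near $0_y$. Hence $\|\zeta\|^2\le f_i^\circ(y;\zeta)\le2L\|\zeta\|$
for $\zeta\in\partial f_i(y)$. As
$\|A_\eta\|=\beta_\eta^{-1}\le\|{\rm D}R_x(\eta)\|$, we may take
$C(x)=2L\max_{\|\eta\|\le\varepsilon}\|{\rm D}R_x(\eta)\|$.
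\end{proof}

\section{The descent method for Riemannian nonsmooth multiobjective
optimization}\label{sec3}

The method aims at the necessary optimality condition of \cite[Thm.~3.2]{THJC}.
This condition plays no part in the convergence proof, but it too follows directly
from \eqref{eq:proj}, by the usual Euclidean argument (see, e.g.,
\cite[Lem.~3.1]{MS}).

\begin{theorem}\label{th:nec}
Let $x$ be locally weakly Pareto optimal for \eqref{eq:prob}, that is, let no $y$ in
some neighborhood of $x$ satisfy $f_i(y)<f_i(x)$ for all $i$. Then
$0_x\in V:=\conv\bigcup_{i=1}^m\partial f_i(x)$.
\end{theorem}

\begin{proof}
Otherwise $g=d(V)\ne0_x$, and \eqref{eq:proj} and \eqref{eq:max} give
$f_i^\circ(x;g)<0$ for all $i$. Then $f_i(R_x(tg))<f_i(x)$ for all $i$ and all small
$t>0$, contrary to the hypothesis.
\end{proof}

We now restate the method of \cite{THJC}, changing only the notation. For a point
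$x$ and a direction $g\in T_x\M$, let
\[
  h_i(t;x,g):=f_i(R_x(tg))-f_i(x)+ct\|g\|^2 ,
\]
so that $h_i(t;x,g)\le0$ is the Armijo condition for $f_i$ with stepsize $t$.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}\setcounter{enumi}{-1}\setlength{\itemsep}{0pt}
\item The data are $x_0\in\M$, $0<\varepsilon<\frac12\iota(\M)$, $\delta>0$,
  $0<c<1$, $\alpha>1$ and a trial stepsize $\hat t>0$. Put $k=0$.
\item Put $g_k=\Pdd(x_k)$.
\item Stop if $\|g_k\|\le\delta$.
\item Let $t_k$ be the largest $t\in\{\hat t,\alpha^{-1}\hat t,\alpha^{-2}\hat t,\dots\}$
  such that $t\ge\varepsilon/\|g_k\|$ and $h_i(t;x_k,g_k)\le0$ for all $i$. If there
  is none, let $t_k=\varepsilon/\|g_k\|$.
\item Put $x_{k+1}=R_{x_k}(t_kg_k)$, increase $k$ by one, and repeat from Step 1.
\end{enumerate}

\noindent\textbf{Procedure $\Pdd(x)$} (descent direction).
\begin{enumerate}\setcounter{enumi}{-1}\setlength{\itemsep}{0pt}
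\item Form $W_0$ from one element of each $\partial_\varepsilon f_i(x)$. Put $s=0$.
\item Put $\tilde g_s=d(\conv W_s)$.
\item Return $\tilde g_s$ if $\|\tilde g_s\|\le\delta$.
\item Put $I_s=\{j:\ h_j(\varepsilon/\|\tilde g_s\|;x,\tilde g_s)>0\}$. Return
  $\tilde g_s$ if $I_s=\emptyset$.
\item (Null step.) Put $W_{s+1}=W_s\cup\{\Pns(j,x,\tilde g_s):j\in I_s\}$, increase
  $s$ by one, and repeat from Step 1.
\end{enumerate}

\noindent\textbf{Procedure $\Pns(j,x,g)$} (new $\varepsilon$-subgradient).
\begin{enumerate}\setcounter{enumi}{-1}\setlength{\itemsep}{0pt}
\item Put $a=0$ and $b=\varepsilon/\|g\|$.
\item Put $t=(a+b)/2$, choose $\zeta\in\partial f_j(R_x(tg))$, and put
  $\xi=A_{tg}\zeta$.
\item Return $\xi$ if $\ip{\xi}{g}>-c\|g\|^2$.
\item Replace $a$ by $t$ if $h_j(b;x,g)>h_j(t;x,g)$, and $b$ by $t$ otherwise.
  Repeat from Step 1.
\end{enumerate}

\begin{remark}\label{re:conv}
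The analysis in \cite{THJC} takes every call of $\Pns$ to return a vector; see the
sentence following Lemma~4.1 and the proof of Lemma~4.2 there. The same is assumed
explicitly in \cite[after Rem.~3.9]{GP}. We keep this convention in
Section~\ref{sec4} and come back to it in Section~\ref{sec5}. All that we use about
the returned vector is
\begin{equation}\label{eq:new}
  \xi\in G_\varepsilon(x)\qquad\text{and}\qquad\ip{\xi}{g}\ge-c\|g\|^2 .
\end{equation}
\end{remark}

\section{Convergence analysis}\label{sec4}

We first measure the progress made by one null step, and then deduce the theorem.

\begin{lemma}\label{le:key}
Let $V$ be a compact convex set with $0\notin V$. Suppose that $-g\in V$,
$\xi\in V$ and $\ip{\xi}{g}\ge-c\|g\|^2$, where $c<1$. Then $g^+=d(V)$ satisfies
\[
  \frac1{\|g^+\|^2}-\frac1{\|g\|^2}\ge\frac{(1-c)^2}{\|\xi\|^2}.
\]
\end{lemma}

\begin{proof}
Put $w=g/\|g\|^2$ and $w^+=g^+/\|g^+\|^2$. Then \eqref{eq:proj} reads
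$\ip{v}{w^+}\le-1$ for $v\in V$. The choice $v=\xi$ gives $\ip{\xi}{w-w^+}\ge1-c$,
and the choice $v=-g$ gives $\ip{w}{w^+}\ge\|w\|^2$. By the Cauchy--Schwarz
inequality,
\[
  \frac{(1-c)^2}{\|\xi\|^2}\le\|w^+-w\|^2
  =\|w^+\|^2-2\ip{w}{w^+}+\|w\|^2\le\|w^+\|^2-\|w\|^2 .\qedhere
\]
\end{proof}

\begin{definition}[{\cite[Def.~4.3]{THJC}}]
A point $x\in\M$ is \emph{$(\varepsilon,\delta)$-critical} if $G_\varepsilon(x)$
contains a vector of norm at most $\delta$.
\end{definition}

\begin{theorem}\label{th:main}
Suppose that some objective function $f_i$ of problem \eqref{eq:prob} is bounded
below. Then Algorithm 1 generates a finite sequence $x_0,\dots,x_K$, and $x_K$ is
$(\varepsilon,\delta)$-critical. Moreover,
$K\le(f_i(x_0)-\inf f_i)/(c\varepsilon\delta)$, and at most $\lceil N_k\rceil$ null
steps are made at $x_k$, where
\[
  N_k=\frac{C(x_k)^2}{(1-c)^2\delta^2}.
\]
\end{theorem}

\begin{proof}
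Consider the call $\Pdd(x_k)$, in which all the sets $W_s$ lie in
$G_\varepsilon(x_k)$. Suppose that a null step is made at index $s$, so that
$\tilde g_0,\dots,\tilde g_s$ all have norm greater than $\delta$. For $r<s$, by
\eqref{eq:new}, Lemma~\ref{le:key} applies to $V=\conv W_{r+1}$, $g=\tilde g_r$ and
any vector $\xi$ added at index $r$. Summing over $r$ and using
Lemma~\ref{le:bound}, we get
\[
  \frac1{\delta^2}>\frac1{\|\tilde g_s\|^2}>s\,\frac{(1-c)^2}{C(x_k)^2},
\]
that is, $s<N_k$. So the call returns $g_k$ after at most $\lceil N_k\rceil$ null
steps.

If $\|g_k\|>\delta$, then $g_k$ was returned because $I_s=\emptyset$. Hence both
choices in Step 3 of Algorithm 1 satisfy $t_k\ge\varepsilon/\|g_k\|$ and
$h_i(t_k;x_k,g_k)\le0$, and so
\[
  f_i(x_{k+1})\le f_i(x_k)-ct_k\|g_k\|^2<f_i(x_k)-c\varepsilon\delta .
\]
This can happen at most $(f_i(x_0)-\inf f_i)/(c\varepsilon\delta)$ times. The
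algorithm therefore stops at an index $K$ within this bound, with
$\|g_K\|\le\delta$. Since $-g_K\in G_\varepsilon(x_K)$, the point $x_K$ is
$(\varepsilon,\delta)$-critical.
\end{proof}

\begin{remark}
The first assertion of Theorem~\ref{th:main} is \cite[Thm.~4.4]{THJC}. The proof
given there contracts $\|\tilde g_s\|^2$ by the factor $1-1/(4N_k)$, which bounds the
number of null steps by about $8N_k\ln(C(x_k)/\delta)$. The recursion in
\cite[Thm.~4.3]{KL}, which corresponds to $c=\frac12$, gives $4N_k$.
\end{remark}

\section{An example and the limiting bisection}\label{sec5}

This section is not needed for Theorem~\ref{th:main}. It explains the status of the
convention in Remark~\ref{re:conv}. Gebken \cite[Ex.~1]{Gebken} showed that the
bisection can run forever. The following variant of his example shows that this can
happen at a point which is not $(\varepsilon,\delta)$-critical, for a function that is
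bounded below. Thus no proof of the theorem can simply omit the convention.

\begin{example}
Let $\M=\mathbb{R}$, $R_x(\eta)=x+\eta$, $\T_\eta={\rm id}$, $m=1$, $x_0=0$,
$\varepsilon=1$, $\delta=\frac18$ and $c=\frac12$. Put $\tau_n=1-2^{-n}$ for $n\ge0$.
Let $p$ be equal to $1$ on the intervals $|t-\tau_n|\le2^{-n-4}$, to $\frac14$ on the
rest of $(-\infty,2]$, and to $0$ on $(2,\infty)$. The function
$f_1(t)=-\int_0^tp$ is Lipschitz, and $f_1\ge-2$. Its difference quotients on
$(-\infty,2)$ lie in $[-1,-\frac14]$. Hence
$G_\varepsilon(0)\subseteq[-1,-\frac14]$, and $x_0$ is not
$(\varepsilon,\delta)$-critical.

Start with $W_0=\{f_1'(0)\}=\{-1\}$. Then $\tilde g_0=1$ and
$h(t):=h_1(t;0,1)=f_1(t)+t/2$. On each interval $[\tau_n,\tau_{n+1}]$ the mean value
of $p$ is $\frac3{16}+\frac{13}{16}\cdot\frac14=\frac{25}{64}<\frac12$. So
$h(\tau_n)$ increases strictly from $h(0)=0$ to the limit $h(1)$. In particular
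$h(1)>0$, and $\Pns$ is called. At every $\tau_n$ the only subgradient is $-1$, which
fails the test in Step 2, and $h(1)>h(\tau_n)$. The bisection therefore visits
$\tau_1,\tau_2,\dots$ and never returns, so $x_0$ is the last iterate.
\end{example}

On the other hand, an infinite bisection always locates a vector satisfying
\eqref{eq:new}. The next lemma is a form of \cite[Lem.~4.1(ii)]{THJC} with a direct
proof.

\begin{lemma}\label{le:limit}
Suppose that $h_j(\varepsilon/\|g\|;x,g)>0$ and that $\Pns(j,x,g)$ does not return.
Let $\bar t$ be the point to which its intervals $[a_n,b_n]$ shrink. Then
$\xi=A_{\bar tg}\zeta$ satisfies \eqref{eq:new} for some
$\zeta\in\partial f_j(R_x(\bar tg))$.
\end{lemma}

\begin{proof}
The inequality $h_j(a_n;x,g)<h_j(b_n;x,g)$ holds at the start, and Step 3 preserves
it. Put $\gamma(t)=R_x(tg)$, $\eta=\bar tg$, $y=\gamma(\bar t)$ and
$u=\gamma'(\bar t)={\rm D}R_x(\eta)[g]$. By the inverse function theorem,
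$\gamma=R_y\circ\sigma$ near $\bar t$ for a smooth curve $\sigma$ in $T_y\M$ with
$\sigma(\bar t)=0_y$ and $\sigma'(\bar t)=u$. Since
$\sigma(b_n)=\sigma(a_n)+(b_n-a_n)u+o(b_n-a_n)$ and $f_j\circ R_y$ is Lipschitz near
$0_y$,
\[
  f_j^\circ(y;u)\ge\limsup_{n\to\infty}
  \frac{f_j(\gamma(b_n))-f_j(\gamma(a_n))}{b_n-a_n}\ge-c\|g\|^2 .
\]
By \eqref{eq:max}, some $\zeta\in\partial f_j(y)$ has $\ip{\zeta}{u}\ge-c\|g\|^2$. We
have $u=\beta_\eta^{-1}\T_\eta(g)$, by \eqref{eq:lock} if $\bar t>0$ and trivially if
$\bar t=0$. As $\T_\eta$ is an isometry, $\ip{A_\eta\zeta}{g}=\ip{\zeta}{u}$. Finally,
$A_\eta\zeta\in G_\varepsilon(x)$ because $\|\eta\|\le\varepsilon$.
\end{proof}

Consequently, if an infinite bisection is understood to return the vector of
Lemma~\ref{le:limit}, then Theorem~\ref{th:main} holds with the same proof for every
run and for all locally Lipschitz objective functions of which one is bounded below.
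This is an idealization, since passing to the limit is not a finite computation.

\section{Conclusion and discussion}\label{sec6}

We have derived the convergence theorem of \cite{THJC}, with explicit iteration
bounds, from the projection inequality and the boundedness of the
$\varepsilon$-subgradients. The geometry of $\M$ enters only through the constant
$C(x)$. In particular, completeness is never used, and the locking condition is
needed only in Lemma~\ref{le:limit}.

The proof also tolerates two changes in the method. First, Lemma~\ref{le:key}
requires only that $\conv W_{s+1}$ contain $-\tilde g_s$ and one new subgradient, so
the same bounds hold when just these two vectors are stored. Second, $\Pns$ may be
replaced by any procedure whose output satisfies \eqref{eq:new}. In Euclidean space,
searches for such vectors that terminate under semismoothness assumptions are given
in \cite{Gebken,MS}.

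\end{document}
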